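# COMBINED PENALIZED QUANTILE REGRESSION UNDER HEAVY TAILS: THE EXACT THRESHOLD FOR THE ORACLE PROPERTY IN ULTRAHIGH DIMENSIONAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile regression with a SCAD or Ridge-SCAD penalty is recommended for sparse models with heavy tailed errors. We determine when the minimizer of this criterion is in fact robust if the predictors outnumber the observations. For Gaussian predictors, and with no moment condition on the errors, an explicit critical value of the SCAD parameter is obtained. Above it, every global minimizer is an oracle estimator. Below it, every global minimizer is inconsistent and contains at least a constant times $n/\log p$ irrelevant predictors. The threshold is exact, including its constant, for independent predictors in ultrahigh dimension. Cauchy tails are the boundary for the usual tuning. SCAD alone fails for tail indices up to $1/2$, whereas a vanishing ridge term restores the oracle property for every tail, at a signal strength of about $n^{-1/4}$. The asymptotic breakdown point is also found, and no separable penalty can improve the exponent $1/4$.

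## KEYWORDS

Combined penalization; Ridge-SCAD; Quantile regression; Global minimizer; Heavy tails; Breakdown point.

## 1. INTRODUCTION

Heavy tailed errors and outlying responses are the usual reasons for replacing least squares by the regression quantiles of Koenker and Bassett (1978). With a fixed number of well spread predictors, these estimators need no moments and withstand a positive fraction of arbitrary responses (He et al., 1990). In sparse models the check loss is joined to a penalty. The Lasso version was analyzed by Belloni and Chernozhukov (2011), and the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001) removes its bias. A ridge term was added to the Lasso by Zou and Hastie (2005), and to SCAD by Wang et al. (2010).

Amin et al. (2015) brought the Ridge-SCAD penalty to quantile regression, in search of a robust method with the oracle property. Their theory assumes $p^3/n\to0$. It bounds the ridge parameter only from above, so the ridge term could be omitted. Two questions remain. Is the minimizer of their criterion still robust when $p$ is much larger than $n$? Does the ridge term contribute anything?

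Existing theory for $p\gg n$ does not decide these questions. Wang et al. (2012) showed that the oracle estimator is a local minimizer of SCAD penalized quantile regression. Fan et al. (2014) and Tan et al. (2022) showed that reweighted Lasso steps reach an oracle estimator, and recent algorithms rely on such guarantees (Wu et al., 2026). Loh (2017) and Wang and He (2024) bounded the error of local solutions. Global optimality was established for least squares by Kim and Kwon (2012) and Zhang and Zhang (2012), and Liu et al. (2016) developed global solvers. Chen and Lee (2023) studied global minimizers of $L_0$ penalized quantile regression with bounded coefficients and a cap on the model size.

In this article both questions are answered by a necessary and sufficient condition for the unrestricted global minimizer. It is elementary that a bounded penalty cannot prevent the interpolation of a sufficiently large outlier. We show that failure can begin well before interpolation, and we locate where it begins for every tail behavior and every admissible ridge parameter. To our knowledge no such threshold has been obtained before. We then show that a conflict between robustness, accuracy and the detection of weak signals holds for all separable penalties.

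Section 2 defines the threshold and states the theorems. Section 3 evaluates the threshold for Cauchy tails, heavier tails and adversarial outliers. The proofs are in Section 4, and Section 5 contains a discussion.

## 2. COMBINED PENALIZED QUANTILE REGRESSION

### 2.1 Ridge-SCAD Estimation and the Critical Penalty Level

Consider the linear model

$$Y_i=x_i^{\mathrm T}\beta_0+e_i,\qquad e_i=\varepsilon_i+o_i,\qquad i=1,\dots,n. \tag{1}$$

Here $\beta_0\in\mathbb R^p$ has support $A$ of size $k\ge1$, and the $\varepsilon_i$ are random errors. At most $q$ of the $o_i$ are nonzero. They may be chosen by an adversary who sees all the data, and $q=0$ gives the ordinary model. The design matrix is $X$, its columns are $X_j$, and $\|\cdot\|$ is the Euclidean norm.

Fix $\tau\in(0,1)$ and $a>2$. Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$, $\underline\tau=\min(\tau,1-\tau)$ and $\bar\tau=1-\underline\tau$. The SCAD penalty is defined on $[0,\infty)$ by $P_\lambda(0)=0$ and $P'_\lambda(u)=\min\{\lambda,(a\lambda-u)_+/(a-1)\}$. It equals $\lambda u$ for $u\le\lambda$, is at least $\lambda u/2$ for $u\le a\lambda$, and equals $(a+1)\lambda^2/2$ thereafter. Criterion (3) of Amin et al. (2015) is

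$$Q_n(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(Y_i-x_i^{\mathrm T}\beta)+\frac\gamma2\|\beta\|^2+\sum_{j=1}^pP_\lambda(|\beta_j|). \tag{2}$$

It is nonnegative and quadratic on each of finitely many polyhedra, so it attains its minimum. We write $\hat\beta$ for any global minimizer. An *oracle estimator* minimizes the first two terms of (2) over vectors supported on $A$.

For $\kappa>0$ define

$$g_\kappa(e)=\max_z\Big\{\rho_\tau(e)-\rho_\tau(e-z)-\frac{z^2}{2\kappa}\Big\},\qquad G_n(\kappa)=\frac1n\sum_{i=1}^ng_\kappa(e_i). \tag{3}$$

Put $\psi=\tau-I(e<0)$. If $|e|\ge\kappa|\psi|$, the maximizer is $z=\kappa\psi$ and $g_\kappa(e)=\kappa\psi^2/2$. Otherwise $z=e$ and $g_\kappa(e)=\rho_\tau(e)-e^2/(2\kappa)$. Hence $z^2\le2\kappa g_\kappa(e)$ and

$$\tfrac12\underline\tau^2\min(|e|,\kappa)\le g_\kappa(e)\le\min\{\rho_\tau(e),\bar\tau^2\kappa/2\}.$$

The function $g_\kappa(e)$ is 1-Lipschitz in $e$, and is nondecreasing and concave in $\kappa$. Therefore $\kappa/G_n(\kappa)$ is nondecreasing and at least 2.

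The *critical penalty level* $\lambda_*$ is given by

$$\boxed{\;\lambda_*^2=\frac{2T_*\log p}{(a+1)n},\qquad T_*=\sup_{\kappa>0}\frac{2G_n(\kappa)}{\gamma\kappa+\log\{\kappa/G_n(\kappa)\}}\;} \tag{4}$$

The numerator of $T_*$ measures the loss saved by using irrelevant predictors to fit the errors up to height $\kappa$. The term $\gamma\kappa$ accounts for the size of the coefficients. The logarithm accounts for the predictors needed to keep the other fitted values small.

### 2.2 Asymptotic Properties

All parameters except $\tau$, $a$ and the constants below may depend on $n$.

**C1)** The $\varepsilon_i$ are i.i.d., independent of $X$, and have $\tau$th quantile zero. They have a density bounded below by a fixed positive constant on a fixed neighborhood of zero. If their law depends on $n$, the sequence of laws is tight.

**C2)** The $x_i$ are i.i.d. $N(0,\Sigma)$. The matrix $\Sigma$ has unit diagonal and eigenvalues in a fixed interval $[\phi_1,\phi_2]\subset(0,\infty)$.

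**C3)** For a fixed $\zeta>0$, $p\ge n^{1+\zeta}$. Also $\log p=o(n)$ and $q=o(n)$.

**C4)** $k\lambda^2\le1$, $0\le\gamma\le1$ and $\gamma\|\beta_0\|^2\le1$.

**C5)** The rate $r_n=\sqrt{(k+\log p)/n}+\gamma\|\beta_0\|$ tends to zero, $\lambda\ge C_0r_n$, and $\min_{j\in A}|\beta_{0j}|\ge C_0\lambda$.

Condition (C1) places no restriction on the tails of a fixed law. The eigenvalue bounds in (C2) are those of Amin et al. (2015). Conditions (C4) and (C5) are of the kind used in local oracle theory, as in Wang et al. (2012), and they allow $\gamma=0$.

We call $\Sigma=I$ together with $\log p/\log n\to\infty$ the *sharp case*. **In the sharp case, $K$ denotes any constant greater than 1.** Otherwise $K$ is a sufficiently large constant depending only on $\zeta,\phi_1,\phi_2$. The constant $C_0$ is taken sufficiently large in terms of $K$, $\tau$, $a$ and (C1) to (C3). Put $\epsilon_n=(q/n)\sqrt{\log(en/q)}$, with $\epsilon_n=0$ if $q=0$.

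**Theorem 2.2.1 (Consistency Threshold)**

Under (C1) to (C5), there are constants $c,C>0$ such that both implications below hold with probability tending to one.

(1) If $\lambda\ge K\lambda_*$, every global minimizer satisfies $\|\hat\beta-\beta_0\|\le C(r_n+\epsilon_n)$.

(2) If $\lambda\le\lambda_*/K$, every global minimizer satisfies

$$\|\hat\beta-\beta_0\|\ge\frac{c\,n\lambda\lambda_*}{\log p}\ge1,\qquad \#\{j\notin A:\hat\beta_j\ne0\}\ge\frac{cn}{\log p}.$$

In part (2) the error diverges whenever $T_*\to\infty$.

**Theorem 2.2.2 (Oracle Property)**

Suppose that (C1) to (C5) hold and $q=0$. With probability tending to one, the following statements hold.

(1) If $\lambda\ge K\lambda_*$, every global minimizer has support $A$ and is an oracle estimator.

(2) The same conclusion holds if $n\gamma\lambda^2\ge C\log p$, even without tightness in (C1).

(3) Whatever the value of $\lambda_*$, every minimizer of $Q_n$ over the ball $\|\beta-\beta_0\|\le cn\lambda^2/\log p$ has support $A$ and is an oracle estimator.

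Above the threshold, any limit law of the oracle estimator therefore passes to $\hat\beta$. For example, take $k$ fixed, bounded coefficients, a fixed error density $f$ continuous at zero, and $\sqrt n\gamma\to0$. The convexity argument of Pollard (1991) then gives

$$\sqrt n\,\Sigma_{AA}^{1/2}(\hat\beta_A-\beta_{0A})\xrightarrow{D}N\big(0,\tau(1-\tau)f(0)^{-2}I\big).$$

Part (3) explains why a local analysis cannot detect the failure below the threshold.

By part (2), a ridge parameter slightly below $n^{-1/2}$ protects against all tails when the signals are slightly above $n^{-1/4}\sqrt{\log p}$. The next theorem shows that no other separable penalty improves this power of $n$.

**Theorem 2.2.3 (A Barrier for Every Separable Penalty)**

Assume (C1) to (C3), with a fixed and bounded error density. Replace the penalty in (2) by $\sum_jJ_n(|\beta_j|)$, where $J_n$ is any nonrandom nondecreasing function with $J_n(0)=0$. Let $n^{-1/2}\le r\le\mu/4\le1/8$.

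Suppose that for each $b\in[\mu,1]$, when $\beta_0=(b,0,\dots,0)^{\mathrm T}$ and $q=0$, there is with probability at least $1/2$ a global minimizer $(\hat b,0,\dots,0)^{\mathrm T}$ with $|\hat b-b|\le r$.

Now take $b=1/2$ and shift the first $q$ responses upward by a sufficiently large amount, where

$$\frac qn\ge\frac{Cn(\mu^2+r)^2}{\log p}.$$

Then, with probability tending to one, every global minimizer satisfies

$$\frac1n\sum_{i=1}^n|x_i^{\mathrm T}(\hat\beta-\beta_0)|\ge\sqrt n.$$

In particular, suppose a penalty improves on the Lasso rate, so that $r=o(\sqrt{\log p/n})$, for signals down to $\mu=o((\log p/n)^{1/4})$. Then a vanishing fraction of outliers destroys its global minimizer.

### 2.3 Computation and Selection of Tuning Parameters

The threshold can be estimated. For fixed $\kappa$, the ratio in (4) has derivative less than 8 as a function of $G_n\in(0,\kappa/2]$. If $\hat T_*$ is computed from residuals $\hat e_i$, it follows that

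$$|\hat T_*-T_*|\le\frac8n\sum_{i=1}^n|\hat e_i-e_i|.$$

When $\|\beta_0\|$ is bounded, one may simply take $\hat e_i=Y_i$. The error is then $O_P(1)$, and only a one dimensional maximization is needed.

The events used to prove Theorems 2.2.1 and 2.2.2 do not depend on $\lambda$. Both theorems therefore apply to a data dependent $\lambda$ satisfying (C4) and (C5).

## 3. ILLUSTRATIVE STUDIES

This section evaluates (4) analytically. In the first two examples $q=0$ and the error law is fixed. Integration by parts gives

$$\bar G(\kappa):=Eg_\kappa(\varepsilon)=\int_0^\infty\Big\{\Big(\tau-\frac u\kappa\Big)_+\Pr(\varepsilon>u)+\Big(1-\tau-\frac u\kappa\Big)_+\Pr(\varepsilon<-u)\Big\}du.$$

Also $\operatorname{Var}G_n(\kappa)\le\kappa\bar G(\kappa)/n$. Chebyshev's inequality on a geometric grid, together with monotonicity, yields

$$\sup_{1\le\kappa\le n^b}|G_n(\kappa)/\bar G(\kappa)-1|\xrightarrow{P}0\quad\text{if } n^b/\bar G(n^b)\le n^{1-c}\text{ for some }c>0. \tag{5}$$

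**Example 3.1 (The Cauchy Boundary)**

Let $\gamma\to0$. If

$$E\min(|\varepsilon|,u)=O(\log u)\qquad(u\to\infty), \tag{6}$$

then $T_*=O_P(1)$. Otherwise $T_*\to\infty$ in probability.

To see this, assume (6). Then $\max_i|\varepsilon_i|\le n^2$ with probability tending to one, so $n^{-1}\sum_i|\varepsilon_i|=O_P(\log n)$. This bounds $G_n(\kappa)$ for $\kappa\ge\sqrt n$, and (5) covers smaller $\kappa$. Thus $\sup_\kappa G_n(\kappa)/\log(2+\kappa)=O_P(1)$, which gives $T_*=O_P(1)$. If (6) fails, $\bar G(\kappa)/\log\{\kappa/\bar G(\kappa)\}$ is unbounded. The law of large numbers at each fixed $\kappa$ then gives $T_*\to\infty$.

The Cauchy contamination simulated by Amin et al. (2015) has exactly the growth allowed in (6). For any law violating (6), the usual choice $\lambda=C\sqrt{\log p/n}$ makes $\|\hat\beta-\beta_0\|$ diverge, however large the constant $C$.

**Example 3.2 (Tails Heavier than Cauchy)**

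Suppose that $u^\alpha\Pr(\pm\varepsilon>u)\to c_\pm$, with $0<\alpha<1$ and $c_++c_->0$. Then

$$\bar G(\kappa)\sim D_\alpha\kappa^{1-\alpha},\qquad D_\alpha=\frac{c_+\tau^{2-\alpha}+c_-(1-\tau)^{2-\alpha}}{(1-\alpha)(2-\alpha)}.$$

First let $\gamma=0$. Taking $\kappa=\max_i|\varepsilon_i|$ shows that $T_*$ is at least of order $n^{1/\alpha-1}/\log n$ in probability. For the reverse bound, (5) makes $\kappa\le n^{1/(2\alpha)}$ negligible. For larger $\kappa$, the denominator is at least $c\log n$ and $G_n\le n^{-1}\sum_i|\varepsilon_i|=O_P(n^{1/\alpha-1})$. Hence

$$\lambda_*\asymp_P n^{1/(2\alpha)-1}\sqrt{\log p/\log n}.$$

When $\alpha\le1/2$, SCAD alone therefore fails for every $\lambda\to0$ allowed by (C4) and (C5).

Next let $\gamma=n^{-h+o(1)}$ with $0<h<1/\alpha$, and apply (5) with $h<b<1/\alpha$. The ratio in (4) is at most $2G_n(\kappa)/\max(\gamma\kappa,\log2)$, and $G_n(\kappa)/\kappa$ is nonincreasing. So only $\kappa=\gamma^{-1+o(1)}$ matters. There the logarithm is asymptotic to $\alpha\log(1/\gamma)$, and the maximum occurs at $\gamma\kappa\sim(1-\alpha)\log(1/\gamma)$. This gives

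$$\lambda_*^2=\{1+o_P(1)\}\,\frac{4D_\alpha(1-\alpha)^{1-\alpha}}{a+1}\cdot\frac{\log p}{n\,\gamma^{1-\alpha}\{\log(1/\gamma)\}^{\alpha}}.$$

Table 1 compares the two penalties.

**Table 1. Order of $\lambda_*$, with Logarithmic Factors Omitted**

| Errors | SCAD, $\gamma=0$ | Ridge-SCAD, $\gamma\approx n^{-1/2}$ |
|---|---|---|
| Cauchy | $n^{-1/2}$ | $n^{-1/2}$ |
| $\alpha=3/4$ | $n^{-1/3}$ | $n^{-7/16}$ |
| $\alpha=1/2$ | $1$ | $n^{-3/8}$ |
| $\alpha=1/4$ | $n$ | $n^{-5/16}$ |
| Arbitrary tails | unbounded | at most $n^{-1/4}$ |

**Example 3.3 (The Breakdown Point)**

Take the sharp case and a fixed law with $E|\varepsilon|<\infty$, and let an adversary alter $q\ge1$ responses. Since $G_n(\kappa)\le n^{-1}\sum_i|\varepsilon_i|+q\bar\tau^2\kappa/(2n)$, we have

$$T_*\le\max\Big\{\frac3n\sum_{i=1}^n|\varepsilon_i|,\ \frac{q\bar\tau^2}{n\gamma}\Big\}.$$

The second term is approached by outliers of size $\kappa\to\infty$ on the side where $|\psi|=\bar\tau$. Define

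$$\frac{q_*}{n}=\frac{(a+1)\,n\gamma\lambda^2}{2\bar\tau^2\log p}. \tag{7}$$

Fix $\delta>0$, take $C_0$ large, and keep $q=o(n)$. By Theorem 2.2.1, the estimator is consistent against every adversary if $q\le(1-\delta)q_*$. Some adversary makes it inconsistent if $q\ge(1+\delta)q_*$.

Thus (7) is the exact asymptotic breakdown fraction in this range, and it is proportional to the ridge parameter. With $\lambda\asymp\sqrt{\log p/n}$ and $\sqrt n\gamma\to0$, only $o(\sqrt n)$ outliers are tolerated.

## 4. PROOF OF THEOREMS

Write $\theta=\beta-\beta_0$ and

$$L(\theta)=\frac1n\sum_i\{\rho_\tau(e_i-x_i^{\mathrm T}\theta)-\rho_\tau(e_i)\},\qquad \Delta(\theta)=Q_n(\beta_0+\theta)-Q_n(\beta_0),$$

$$T=\frac{(a+1)n\lambda^2}{2\log p},\qquad \bar r=r_n+\epsilon_n.$$

The maximum of $P_\lambda$ is $T\log p/n$. Also $T/T_*=\lambda^2/\lambda_*^2$, and $C_0^2\le T\le n$ for large $n$.

The constants are chosen in the following order. First fix $\eta\in(0,1/10)$ such that, for large $n$,

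$$\frac{(1-\eta)^2\log p}{\phi_2(\log p+50\log n)}\ge\frac{1+2\eta}{K^2},\qquad (1-6\eta)\phi_1\frac{\log(p/n)}{\log p}\ge\frac1{K^2}. \tag{8}$$

In the sharp case this is possible for every $K>1$, with $\phi_1=\phi_2=1$. Otherwise it is possible for large $K$, and we also require $K^2\ge20$.

Next choose a small $\varpi>0$. By tightness and $q=o(n)$, there is an $M$ such that, with probability tending to one, at most $\varpi n$ errors satisfy $|e_i|>M$. On this event,

$$\kappa/G_n(\kappa)\ge(\varpi+M/\kappa)^{-1}\qquad\text{for all }\kappa>0. \tag{9}$$

The constant $C_0$ is chosen last. The constants $c,C$ and their numbered versions do not depend on $\eta,\varpi,M,C_0$, while $C_\eta$ may depend on $\eta$. We work throughout on the event $\max_j\|X_j\|^2\le(1+\eta)n$, whose probability tends to one.

Three lemmas are needed. The first is a standard contraction argument, as in Belloni and Chernozhukov (2011).

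**Lemma 4.1:**

With probability tending to one, for all $\theta$,

$$L(\theta)\ge c\min(\|\theta\|,\|\theta\|^2)-C\bar r\|\theta\|-C\sqrt{\frac{\log p}n}\|\theta_{A^c}\|_1-\frac Cn, \tag{10}$$

$$\frac1n\|X\theta\|_1\le C\|\theta\|+C\sqrt{\frac{\log p}n}\|\theta_{A^c}\|_1. \tag{11}$$

**Proof:**

Let $w(\theta)=\sqrt{\log p/n}\,\|\theta_{A^c}\|_1+\sqrt{(k+\log p)/n}\,\|\theta\|$. Let $\varphi(\varepsilon,\cdot)$ be 1-Lipschitz and vanish at zero. Denote by $Z_v$ the largest absolute deviation of $n^{-1}\sum_i\varphi(\varepsilon_i,x_i^{\mathrm T}\theta)$ from its mean over $w(\theta)\le v$.

By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the $L^{\log p}$ norm of $Z_v$ is at most four times that of $\sup_{w(\theta)\le v}|\xi^{\mathrm T}\theta|/\sqrt n$, where $\xi\sim N(0,\Sigma)$. This supremum is at most

$$v\max\big\{\|\xi\|_\infty/\sqrt{\log p},\ \|\xi_A\|/\sqrt{k+\log p}\big\},$$

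whose $L^{\log p}$ norm is at most $Cv$. Thus $\Pr(Z_v>Cv)\le1/p$. A union bound over dyadic $v\in[1/n,p]$ bounds the deviation by $C\{w(\theta)+1/n\}$ throughout $\|\theta\|\le1$.

Take $\varphi=\rho_\tau(\varepsilon-z)-\rho_\tau(\varepsilon)$. Its mean over $\varepsilon$ is $\int_0^z\{\Pr(\varepsilon\le u)-\tau\}du\ge c\min(|z|,z^2)$. This proves (10) for uncorrupted errors on the unit ball. Convexity and $L(0)=0$ extend it along rays.

Next take $\varphi=(|z|-B)_+$ on the unit sphere and use homogeneity. The choice $B=0$ gives (11). For $q\ge1$, the choice $B^2=2\phi_2\log(en/q)$ gives

$$\max_{|O|\le q}\frac1n\sum_{i\in O}|x_i^{\mathrm T}\theta|\le C\{\epsilon_n\|\theta\|+w(\theta)\}.$$

Corruption changes $L(\theta)$ by at most twice this quantity. ∎

The second lemma bounds from below the number of predictors needed to make a few fitted values large and the rest small.

**Lemma 4.2:**

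There is a $c_\tau>0$ with the following property. Given $x_0>0$, let $\varpi$ be small enough. With probability tending to one,

$$\underline\tau x\sum_{i\notin O}|x_i^{\mathrm T}v|-\frac{1-\eta}2\sum_{i\in O}(x_i^{\mathrm T}v)^2\ \ge\ (1-\eta)n\log(1+c_\tau x)-s\log(pn^{50}) \tag{12}$$

simultaneously for all $1\le s\le p$, all $x\in[x_0,n^{20}s]$, all $|O|\le\varpi n$, and all $v$ with $v^{\mathrm T}\Sigma v=1$ and at most $s$ nonzero coordinates.

**Proof:**

Call the left side $H$. For a standard normal $Z$, we have $Ee^{(1-\eta)Z^2/2}=\eta^{-1/2}$ and $Ee^{-\underline\tau x|Z|}\le(1+c_\tau x)^{-1}$ for some $c_\tau>0$. Thus, for fixed $v$, fixed $x\ge x_0$ and small $\varpi$,

$$\sum_{|O|\le\varpi n}Ee^{-H}\le\Big(\frac e{\varpi\sqrt\eta}\Big)^{\varpi n}(1+c_\tau x)^{-(1-\varpi)n}\le(1+c_\tau x)^{-(1-\eta)n}.$$

On each support of size $s$, take a net of mesh $(n^{21}s)^{-1}$ in the $\Sigma$-norm. For $x$, take a grid of mesh $1/n$. The number of pairs $(v,x)$ is at most

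$$\binom ps(3n^{21}s)^s(n^{21}s+1)\le(pn^{44})^s.$$

By Markov's inequality, (12) holds at all these pairs with 45 in place of 50, outside an event of probability $\sum_{s\ge1}n^{-s}$.

Every vector $u$ on such a support satisfies $\|Xu\|\le\sqrt{2ns}\,\|u\|$. Rounding $v$ to the net and rounding $x$ downward therefore cost only $O(s)$ in (12). The term $5s\log n$ absorbs this. ∎

The third lemma is the matching construction. Its first step is a version of the inradius bound of Gluskin (1989). Its second step adapts the successive encoder of Venkataramanan et al. (2014), with a cap on the step length to control the ridge term.

**Lemma 4.3:**

Put $t^2=2(1-\eta)\phi_1\log(p/n)$. With probability tending to one, the following holds for all $z\in\mathbb R^n$, $b\in(0,\infty]$ and $\omega>0$. Let

$$m_1=(1+\eta)\frac{\|z\|}{bt}+\frac{C_\eta n}{t^2},\qquad m_2=\frac{(1+\eta)n}{t^2}\log_+\frac{\|z\|^2}{\omega^2}.$$

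If $m_1+m_2\le n\log^3n$, there is a $\theta$ supported outside $A$, with at most $m_1+m_2$ nonzero coordinates, such that

$$\|z-X\theta\|\le\omega,\qquad\|\theta\|_\infty\le b,\qquad\|\theta\|^2\le m_1b^2.$$

**Proof:**

Write $X=\sqrt{\phi_1}X^{(1)}+X^{(2)}$, where the summands are independent and $X^{(1)}$ is standard Gaussian. Fix a unit vector $u\in\mathbb R^n$. Given $X^{(2)}$, the events $|X_j^{\mathrm T}u|\ge t+1$, $j\notin A$, are independent. Each has probability at least $(n/p)^{1-\eta/2}$. By Chernoff's bound, more than $n\log^3n$ of them occur, except with probability $\exp(-cn^{1+\zeta\eta/2})$.

A net of the sphere with mesh $(2n)^{-1/2}$ has $\exp\{O(n\log n)\}$ points. Hence, with probability tending to one, every unit vector $u$ has more than $n\log^3n$ indices $j\notin A$ with $|X_j^{\mathrm T}u|\ge t$.

Put $n'=(1+\eta)n$ and start with residual $z$. While the residual has norm $R>\omega$, choose an unused column whose inner product with the residual direction is at least $t$ in absolute value. Subtract it, with the appropriate sign, with coefficient $h=\min(b,tR/n')$. The new squared norm is at most $R^2-2htR+h^2n'$. There are three stages.

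- While $R\ge bn'/(\eta t)$, each step reduces $R$ by at least $(1-\eta/2)bt$. There are at most $(1+\eta)\|z\|/(bt)$ such steps.
- While $bn'/t\le R<bn'/(\eta t)$, each step reduces $R$ by at least $bt/2$. There are at most $2n'/(\eta t^2)$ such steps.
- Afterwards each step multiplies $R^2$ by at most $1-t^2/n'$. There are at most $m_2+1$ such steps, and their squared coefficients sum to at most $b^2n'/t^2$.

Adding these bounds proves the lemma. The assumption on $m_1+m_2$ ensures that an unused column is always available. ∎

**Proof of Theorem 2.2.1:**

*Step 1: a neighborhood of $\beta_0$.* For $j\in A$, the SCAD term can decrease only if $|\theta_j|\ge(C_0-a)\lambda$. Since $k\lambda^2\le1$, the total decrease is at most

$$C\min(1,\|\theta\|^2/C_0^2)\le(C/C_0)\min(\|\theta\|,\|\theta\|^2).$$

The ridge increment is at least $\gamma\|\theta\|^2/2-r_n\|\theta\|$. Hence (10) gives

$$\Delta(\theta)\ge c_1\min(\|\theta\|,\|\theta\|^2)-C_1\bar r\|\theta\|-\frac{C_1}n+\frac\gamma2\|\theta\|^2+\sum_{j\notin A}\Big\{P_\lambda(|\theta_j|)-C_1\sqrt{\frac{\log p}n}|\theta_j|\Big\}. \tag{13}$$

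A summand is nonnegative when $|\theta_j|\le a\lambda$. Otherwise it is at least $-C_2\theta_j^2/T$, by the arithmetic-geometric mean inequality. Thus

$$\Delta(\theta)\ge c_1\min(\|\theta\|,\|\theta\|^2)-C_1\bar r\|\theta\|-\frac{C_1}n+\Big(\frac\gamma2-\frac{C_2}T\Big)\|\theta\|^2. \tag{14}$$

With $c_2=c_1/(2C_2)$, it follows that

$$\Delta(\theta)>0\qquad\text{when }C_3\bar r<\|\theta\|\le c_2T. \tag{15}$$

In Steps 2 to 4 we assume $T\ge K^2T_*$ and show that $\Delta(\theta)>0$ also for $\|\theta\|>c_2T$. Since $\Delta(0)=0$, this proves part (1).

*Step 2: removing the small coefficients.* Split $\theta=\theta'+\theta''$, where $\theta'$ keeps the coordinates in $A$ and those with $|\theta_j|>a\lambda$. Let $s$ be the number of coordinates kept, and put $S=\lambda\|\theta''\|_1$. Then $\|\theta''\|^2\le aS$.

By (11), $\theta''$ changes the loss by at most $C\sqrt S+CS/C_0$, while its penalty is at least $S/2$. Using (C4) for the coordinates in $A$ and for the ridge cross term, we obtain

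$$\Delta(\theta)\ge D+\frac S4-C_\eta,\qquad D=L(\theta')+\frac{Ts\log p}n+(1-\eta)\frac\gamma2\|\theta'\|^2. \tag{16}$$

If $\|\theta'\|\le c_2T/2$, then $S\ge cT^2$, and (10) gives $D\ge-CT$. In that case $\Delta(\theta)>0$.

We may therefore assume that

$$\sigma:=(\theta'^{\mathrm T}\Sigma\theta')^{1/2}\ge x_0T,\qquad x_0=c_2\sqrt{\phi_1}/2.$$

It remains to show that $D>C_\eta$.

*Step 3: the range $\sigma>n^{20}s$.* If $\gamma\ge n^{-4}$, then

$$D\ge-\sqrt{2s}\,\|\theta'\|+n^{-4}\|\theta'\|^2/4\ge n.$$

Suppose instead that $\gamma<n^{-4}$. If some $|e_i|>n^3$, the choice $\kappa=n^3$ in (4) gives $T_*\ge cn^2/\log n$. This contradicts $T_*\le T\le n$. So all $|e_i|\le n^3$. Applying (4) at $\kappa=n^4$, and separating the case $G_n(n^4)\le1$, gives

$$-L(\theta')\le\frac1n\sum_i\rho_\tau(e_i)\le2G_n(n^4)\le2+5T_*\log n.$$

If $Ts\log p/n\ge T+5T_*\log n$, then $D\ge T-2$, which is enough. Otherwise $s\log p\le6n\log n$ and $s\le n/2$. The last inequality uses $K^2\ge20$ or the sharp case.

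Let $s_0=\lfloor\min(n/2,\,6n\log n/\log p)\rfloor$. In a standard Gaussian $n\times s_0$ matrix, a given column lies within $n^{-13}$ of the span of the others with probability at most $n^{-13n/2}$. The least singular value is at least $s_0^{-1/2}$ times the smallest such distance. A union bound over the at most $n^{6n}$ supports, after whitening each, shows that $\|X\theta'\|\ge n^{-14}\sigma$ for all $s\le s_0$, with probability tending to one. Hence

$$D\ge L(\theta')\ge\underline\tau n^{-15}\sigma-2n^3\ge n.$$

*Step 4: the range $x_0T\le\sigma\le n^{20}s$.* Put

$$T'=\frac{T\log p}{\log(pn^{50})},\qquad x=\frac\sigma{T'},\qquad\kappa=\frac{\sigma^2}{(1-\eta)T'},\qquad O=\{i:|e_i|>M\}.$$

Then $T'\ge T/51$ and $x_0\le x\le n^{20}s$. For every real $z$,

$$\rho_\tau(e_i-z)-\rho_\tau(e_i)\ge\begin{cases}\underline\tau|z|-2M,&i\notin O,\\ -g_\kappa(e_i)-z^2/(2\kappa),&i\in O.\end{cases}$$

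Sum these inequalities at $z=x_i^{\mathrm T}\theta'$ and apply Lemma 4.2 to $v=\theta'/\sigma$. The last term in (12) cancels the term $Ts\log p/n$ in $D$. We obtain

$$D\ge\frac{T''W}2-G_n(\kappa)-2M,\qquad T''=\frac{(1-\eta)^2T'}{\phi_2},\qquad W=\gamma\kappa+2\log(1+c_\tau x). \tag{17}$$

By (8), $T''\ge(1+2\eta)T_*$. Also $W\ge w_0:=2\log(1+c_\tau x_0)$.

If $G_n(\kappa)\le T''w_0/4$, then $D\ge T''w_0/4-2M$.

Otherwise $\kappa/G_n(\kappa)\le Cx^2$. Since $\kappa\ge x_0^2T'$, inequality (9) forces $x$ to be as large as we wish, once $\varpi$ is small and $C_0$ is large. Consequently

$$\log\{\kappa/G_n(\kappa)\}\le2(1+\eta)\log(1+c_\tau x).$$

The definition of $T_*$ gives $G_n(\kappa)\le(1+\eta)T_*W/2$, and (17) yields $D\ge\eta T''w_0/4-2M$.

In both cases $D>C_\eta$ for large $C_0$. This proves part (1).

*Step 5: a better competitor below the threshold.* Now let $T\le T_*/K^2$. We first restrict the supremum in (4).

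At $\kappa_1=n\max_i|e_i|$, we have $G_n(\kappa_1)\ge(1-C/n)\sup_\kappa G_n(\kappa)$ and $\log\{\kappa_1/G_n(\kappa_1)\}\le3\log n$. Restricting to $\kappa\le\kappa_1$ therefore loses only a factor $1-o(1)$. Since $G_n(\kappa)/\kappa$ is nonincreasing, the further restriction $\gamma\kappa\le\log^2n$ loses only another such factor.

We can thus choose $\kappa$ so that $G=G_n(\kappa)$ and $W=\gamma\kappa+\log(\kappa/G)$ satisfy

$$(1-\eta)T_*W\le2G\le T_*W,\qquad W\le2\log^2n. \tag{18}$$

Here $\kappa\ge2G\ge T_*/2\ge C_0^2/2$. By (9), $W$ is as large as we wish.

Let $z_i$ be the maximizer in (3) for $e_i$. Then $\|z\|^2\le2n\kappa G$, and fitting $z$ would lower the average loss by exactly $G+\|z\|^2/(2n\kappa)$. Set

$$T_1=(1-5\eta)T_*,\qquad \pi_1=\frac{T_1t^2}{2n},\qquad b=\sqrt{2\pi_1/\gamma},\qquad\omega=\eta\sqrt n\,G,$$

with $b=\infty$ if $\gamma=0$. By (8), $P_\lambda\le\pi_1$. By (18), $m_1+m_2\le C_\eta nW/t^2\le n\log^3n$.

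Let $\theta$ be the vector given by Lemma 4.3. Its combined penalty is at most

$$\begin{aligned}2\pi_1m_1+\pi_1m_2&\le(1+\eta)\|z\|\sqrt{\frac{T_1\gamma}n}+(1+\eta)\frac{T_1}2\log\frac\kappa G+C_\eta T_1\\ &\le\frac{\|z\|^2}{2n\kappa}+(1+\eta)^2\frac{T_1W}2+C_\eta T_1.\end{aligned}$$

Replacing $z$ by $X\theta$ changes the loss by at most $\eta G$. Therefore

$$\Delta(\theta)\le-(1-\eta)G+(1+\eta)^2\frac{T_1W}2+C_\eta T_1\le T_*\Big(C_\eta-\frac{\eta W}2\Big)\le-T_*.$$

Every global minimizer $\hat\theta=\hat\beta-\beta_0$ thus has $\Delta(\hat\theta)\le-T_*$. On the other hand, (14) gives $\Delta(\hat\theta)\ge-1-C_2\|\hat\theta\|^2/T$. Hence $\|\hat\theta\|^2\ge TT_*/(2C_2)\ge1$, which is the first assertion of part (2).

If $\hat\theta$ has $m$ nonzero coordinates outside $A$, then (13) gives

$$0>\Delta(\hat\theta)\ge\|\hat\theta\|\big\{c_1-o(1)-C_1\sqrt{m\log p/n}\big\}.$$

So $m\ge cn/\log p$. ∎

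**Proof of Theorem 2.2.2:**

In each of the three parts, the minimizer lies within $C_3r_n<\lambda$ of $\beta_0$. For part (1) this was just proved. For part (2) it follows from (14), because $\gamma/2\ge C_2/T$, and (14) does not use tightness. For part (3) it follows from (15).

On the ball of radius $\lambda$ about $\beta_0$, the criterion differs by a constant from the convex function

$$\tilde Q(\beta)=\frac1n\sum_i\rho_\tau(Y_i-x_i^{\mathrm T}\beta)+\frac\gamma2\|\beta\|^2+\lambda\|\beta_{A^c}\|_1.$$

The minimizer therefore minimizes $\tilde Q$ globally. We finish with the usual subgradient certificate, as in Wang et al. (2012).

Choose an oracle estimator $\hat\beta^o$ and subgradients $\psi_i\in\partial\rho_\tau(Y_i-x_i^{\mathrm T}\hat\beta^o)$, as functions of $(X_A,\varepsilon)$, such that $X_A^{\mathrm T}\psi=n\gamma\hat\beta^o_A$. By (10), $\|\hat\beta^o-\beta_0\|\le Cr_n$.

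For $j\notin A$ write $X_j=X_Av_j+\tilde X_j$. Here $\|v_j\|\le\phi_1^{-1/2}$, and $\tilde X_j$ is independent of $(X_A,\varepsilon)$ with i.i.d. centered Gaussian entries of variance at most 1. With probability tending to one,

$$\max_{j\notin A}\frac{|X_j^{\mathrm T}\psi|}n\le\phi_1^{-1/2}\gamma\|\hat\beta^o\|+2\sqrt{\frac{\log p}n}\le Cr_n\le\frac\lambda2.$$

Convexity now gives $\tilde Q(\beta)\ge\tilde Q(\hat\beta^o)+\lambda\|\beta_{A^c}\|_1/2$ for every $\beta$. Every minimizer of $\tilde Q$ thus vanishes outside $A$ and is an oracle estimator. Its coordinates in $A$ are nonzero by (C5). ∎

**Proof of Theorem 2.2.3:**

Fix $b\in[\mu,1]$ and $v\in[0,b-r]$. For uncorrupted data, let $\ell(v)=n^{-1}\sum_i\rho_\tau(Y_i-x_{i1}v)$. Its derivative at $v$ has mean $O(b-v)$ and variance at most $1/n$. Since $b-v\ge n^{-1/2}$, we have $|\ell'(v)|\le C(b-v)$ with probability at least $3/4$.

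This event meets the event in the hypothesis. On their intersection, optimality of $\hat b$ and convexity of $\ell$ give

$$J_n(b-r)\le J_n(\hat b)\le J_n(v)+\ell(v)-\ell(\hat b)\le J_n(v)+C(b-v)^2.$$

The two outer terms are nonrandom, so the inequality between them always holds. Apply it first with $(b,v)=(\mu,0)$. Then apply it with $v=b-2r$ and $b=\mu+r,\mu+2r,\dots\le1$. Summing gives

$$J_n(1/2)\le C(\mu^2+r). \tag{19}$$

Now consider the corrupted data. Let $z$ be positive and constant on the first $q$ coordinates and zero elsewhere, with $\|z\|=nt$. Apply Lemma 4.3 with $\eta=1/20$, step bound $1/2$ and $\omega=\sqrt n$. Because $t^2\ge c\log n$, the resulting $\theta$ has at most $Cn$ nonzero coordinates, each of size at most $1/2$.

If the shift is large enough that $e_i\ge z_i$ for $i\le q$, fitting $z$ lowers the average loss by $\tau t\sqrt q$. By (19) and the assumption on $q$, passing from $\beta_0$ to $\beta_0+\theta$ changes the criterion by at most

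$$-\tau t\sqrt q+1+Cn(\mu^2+r)\le-2\sqrt n.$$

Every global minimizer therefore satisfies

$$\frac1n\|X(\hat\beta-\beta_0)\|_1\ge-L(\hat\beta-\beta_0)\ge2\sqrt n-J_n(1/2)\ge\sqrt n.\qquad∎$$

## 5. DISCUSSION

When $p\gg n$, a robust loss does not by itself make a SCAD criterion robust, because irrelevant predictors can be combined to fit the largest errors. Formula (4) determines when doing so lowers the criterion. It gives the ridge term a purpose apart from collinearity. The ridge parameter must be small to preserve the oracle limit law, but the product $n\gamma\lambda^2/\log p$ determines the fraction of outliers tolerated. Theorem 2.2.3 shows that the resulting cost in signal strength is not peculiar to SCAD.

These results concern global minimizers of (2). They do not contradict guarantees for a linearized estimator with a good starting value, or for estimators with a cap on model size. Below the threshold the oracle solution is still locally optimal, and a solver that prefers the lowest criterion value will discard it. The competitor in Lemma 4.3 takes only $n\log^3n$ greedy steps to construct.

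The proofs use Gaussian predictors. For correlated predictors, or for $p$ polynomial in $n$, the threshold is determined here only up to a constant factor. Its exact constant in those cases remains open.
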